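# The Sample Complexity of Best-$k$ Items Selection under Relaxed Transitivity and Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting probably approximately correct (PAC) best-$k$ items among $n$ takes $\Theta(n\epsilon^{-2}\log(k/\delta))$ noisy comparisons under strong stochastic transitivity and the stochastic triangle inequality. This paper asks what it costs when both conditions hold only up to a factor $\gamma$. For $\gamma\le\sqrt n/\log n$, we prove that the answer is
$$\Theta\big(n\epsilon^{-2}\,[\,\gamma+\min\{\gamma^2,k\}\log(k/\delta)\,]\big).$$
Thus the cost first grows quadratically in $\gamma$, then stays flat, and then grows linearly. When the two conditions have separate factors, our bounds match for all $\delta\le1/k$ and always differ by at most $O(\log 2k)$. For $k=1$, we replace the multiplicative quadratic dependence on the transitivity factor in earlier work by an additive linear one, without any triangle inequality.

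## 1 Introduction

### 1.1 Background and Motivation

Efficient ranking from noisy comparisons relies on some consistency among the comparison probabilities. Two standard conditions are strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Ren, Liu, and Shroff (2020) determined the sample complexity of PAC best-$k$ selection under these conditions.

Real data need not satisfy either one. In their experiments, Ren et al. noticed that their algorithms stayed correct when both inequalities held only up to a small factor. They gave no analysis of this setting. We ask how the optimal number of comparisons depends on that factor.

A natural guess is that the learner must measure $\gamma$ times more precisely, and so pay a factor $\gamma^2$. We show that this is right only up to $\gamma\approx\sqrt k$. Beyond that point it is cheaper to search for rare large gaps than to measure common small ones. For very large $\gamma$, the optimal algorithm combines both kinds of evidence.

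### 1.2 Problem Formulation and Notations

The items are $[n]=\{1,\dots,n\}$. The learner adaptively chooses pairs to compare. Item $i$ beats item $j$ with probability $1/2+d_{i,j}$, independently across comparisons, where $d_{j,i}=-d_{i,j}$. We call $d_{i,j}$ a *gap*. Comparing an item with itself means tossing a fair coin. We write $\vee$ and $\wedge$ for maximum and minimum. Logarithms are natural unless a base is shown.

For known factors $\lambda\in[1,\infty)$ and $\gamma\in[1,\infty]$, we assume the following.

**A1) Order.** There is an unknown strict order $\succ$ with $d_{i,j}>0$ whenever $i\succ j$.

**A2) Relaxed transitivity.** If $i\succ j\succ l$, then $\lambda d_{i,l}\ge d_{i,j}\vee d_{j,l}$.

**A3) Relaxed triangle inequality.** If $i\succ j\succ l$, then $d_{i,l}\le\gamma(d_{i,j}+d_{j,l})$. For $\gamma=\infty$ this condition is dropped.

SST with STI is the case $\lambda=\gamma=1$, and the observation of Ren et al. concerns $\lambda=\gamma$. They write A2 with probabilities in place of gaps. That form follows from A1 once $\lambda\ge2$, so we use the gap form of Yue and Joachims (2011).

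Item $j$ *dominates* item $i$ if $d_{j,i}>\epsilon$. A set is *closed* if it contains every item that dominates one of its members. The $(\epsilon,k)$-optimal subsets of Ren et al. are exactly the closed sets of size $k$.

**Problem (PAC $k$-selection).** Given $1\le k\le n/2$, $\epsilon\in(0,1/8]$, and $\delta\in(0,1/100]$, return a closed set of size $k$ with probability at least $1-\delta$ on every instance satisfying A1–A3.

Let $T$ be the optimal worst-case expected number of comparisons for this problem. Put $\mu=\lambda\vee\gamma$ and $\nu=\lambda\wedge\gamma$. All hidden constants are absolute.

### 1.3 Main Contributions

**Theorem 1.** *If $\lambda\le\sqrt n/\log n$, then*
$$T=O\Big(\frac n{\epsilon^2}\Big[\lambda+(\mu^2\wedge k)\log\frac k\delta\Big]\Big),\qquad 
T=\Omega\Big(\frac n{\epsilon^2}\Big[\lambda+(\mu^2\wedge k)\log\frac1\delta+(\nu^2\wedge k)\log k\Big]\Big).$$

Theorem 1 combines Theorems 2, 5, 6, and 7 below. When $\lambda=\gamma$, the bounds match and give three regimes.

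| Common factor $\gamma$ | Order of $T\epsilon^2/n$ |
|---|---|
| $\gamma\le\sqrt k$ | $\gamma^2\log(k/\delta)$ |
| $\sqrt k\le\gamma\le k\log(k/\delta)$ | $k\log(k/\delta)$ |
| $\gamma\ge k\log(k/\delta)$ | $\gamma$ |

The bounds also match for unequal factors whenever $\delta\le1/k$. In particular, best item selection costs $\Theta(n\epsilon^{-2}(\lambda+\log\delta^{-1}))$ for every $\gamma$.

## 2 Related Works

The closest work is that of Ren et al. (2020), who proved $T=\Theta(n\epsilon^{-2}\log(k/\delta))$ for $\lambda=\gamma=1$. Their optimal algorithm is a tournament whose errors add across rounds by STI. Under A3, each such addition can lose a factor $\gamma$, so we use a different method. We do reuse their Epsilon-Quick-Select as a final step.

Yue and Joachims (2011) introduced A2 and studied $k=\gamma=1$, with a bound proportional to $\lambda^6$. Falahatgar et al. (2017, arXiv version) improved this to $O(\lambda^2n\epsilon^{-2}\log\delta^{-1})$. These works only require that the *best* item not dominate the output. Our output meets that requirement, so our upper bound improves theirs. Our lower bounds concern the stronger requirement of Ren et al.

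Two limiting cases have been studied. With A1 alone, best item selection needs $\Omega(n^2)$ comparisons (Falahatgar et al., 2018). With SST alone, Agarwal, Khanna, and Patil (2022) proved an $\Omega(nk)$ lower bound and matched it up to logarithmic factors. Theorem 2 shows that this cost already appears when either factor reaches $\sqrt k$. Saad, Thuot, and Verzelen (2026) study the cost of finding informative opponents for a different goal, the exact identification of a Condorcet winner.

We borrow three general ideas. Tests that are cheap on one answer appear in Falahatgar et al. (2020) and Assadi and Wang (2020). Balancing random sampling against local improvement goes back to Aldous (1983). Planting one extra good item to obtain a $\log k$ lower bound follows Feige et al. (1994) and Kalyanakrishnan et al. (2012).

## 3 PAC $k$-Selection with Small Factors

This section gives the bounds that govern the range $\mu\le\sqrt k$. All proofs are in the supplementary material.

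### 3.1 Lower Bound

The hard instances contain a few leading items. Each has a small gap over every ordinary item and dominates a random $1/k$ fraction of them. The learner must either measure the small gaps or find the large ones.

**Theorem 2 (Lower bound from hidden leaders).** *For all $\lambda$ and $\gamma$,*
$$T=\Omega\big(n\epsilon^{-2}(\nu^2\wedge k)\log(k/\delta)\big)\quad\text{and}\quad T=\Omega\big(n\epsilon^{-2}(\mu^2\wedge k)\log\delta^{-1}\big).$$

### 3.2 Upper Bound and the Algorithm

#### 3.2.1 Step One: Test and Climb

For $x<y$, a *check* $(x,y,q)$ of $j$ against $i$ makes $\lceil2(y-x)^{-2}\log q^{-1}\rceil$ comparisons. It passes if the empirical gap is at least $(x+y)/2$. By Hoeffding's inequality, it passes with probability at most $q$ if $d_{j,i}\le x$, and fails with probability at most $q$ if $d_{j,i}\ge y$.

**Subroutine Test$(j,i,a,b,\rho)$**

1. Set $h=b-a$, $s_0=\lceil\log_2\log\rho^{-1}\rceil$, and $\theta_s=a+h/2+h/(2s)$.
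2. Run the checks $(\theta_{s+1},\theta_s,2^{-s-2})$ for $s=1,\dots,s_0$, and then the check $(a,\theta_{s_0+1},\rho)$.
3. Return NO at the first failed check. Return YES if all pass.

**Lemma 3 (Theoretical Performance of Test).** *Let $0<h\le1$ and $\rho\le1/4$.*

*(i) If $d_{j,i}\ge b$, the answer is YES with probability at least $1/2$.*

*(ii) If $d_{j,i}\le a$, the answer is YES with probability at most $\rho$.*

*(iii) The cost is always $O(h^{-2}\log\rho^{-1})$, and $\mathbb E[\mathrm{cost}\cdot\mathbf 1_{\rm NO}]=O(h^{-2})$.*

In the *ideal run* of an algorithm, every YES with $d_{j,i}\le a$ is replaced by NO. Lemma 3 remains true there, because $\rho\log\rho^{-1}\le1$. Each test makes the real and ideal runs diverge with probability at most $\rho$.

**Subroutine Climb$(u,N,\eta,\rho)$**

1. Set $v_0=u$.
2. For $t=1,\dots,N$, draw $j$ uniformly from $[n]$. Set $v_t=j$ if Test$(j,v_{t-1},0,\eta,\rho)$ returns YES, and $v_t=v_{t-1}$ otherwise.

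Under A2, a better item may have more dominators than a worse one. We therefore measure progress by the sets
$$B_x(v)=\{j: d_{j,i}>x\text{ for some }i\succeq v\},\qquad x>0.$$
These sets shrink as $v$ improves. By A1 and A2,
$$j\in B_x(v)\ \Longrightarrow\ j\succ v\ \text{ and }\ d_{j,v}>x/\lambda.\tag{1}$$
Also let $W(v)=\{j:d_{j,v}\ge\eta\}$.

**Lemma 4 (Theoretical Performance of Climb).** *In the ideal run:*

*(i) The expected cost is $O(\eta^{-2}(N+\sqrt N\log\rho^{-1}))$.*

*(ii) $\sum_{t=0}^{N-1}\mathbb E|W(v_t)|^2\le8n^2$.*

*(iii) If $\eta\le\epsilon/\lambda$, then $\mathbb E|B_\epsilon(v_t)|\le4n/t$ for $1\le t\le N$.*

#### 3.2.2 Step Two: Climb-and-Filter

Both of our algorithms are described as single *attempts* that may give up. An attempt also gives up before its cost exceeds 20 times our bound on its expected ideal cost. The full algorithm makes attempts with $\delta/2,\delta/4,\dots$ in place of $\delta$ until one returns a set.

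The first algorithm climbs to a good pivot, extracts a small closed set, and selects within it.

**Algorithm 1: Climb-and-Filter (CF)**

Set $\eta=\epsilon/(3\mu)$, $N=\lfloor n/(160k)\rfloor$, $\ell=\lceil\log_2(3000k/\delta)\rceil$, and $\rho=\delta/(8n^2\ell)$. If $N=0$, set $R=[n]$ and go to Line 4.

1. Draw $u\in[n]$ and $t\in\{N,\dots,2N-1\}$ uniformly. Let $v$ be the final item of Climb$(u,t,\eta,\rho)$.
2. For each $j$, repeat Test$(j,v,\eta,2\eta,\rho)$ up to $\ell$ times, stopping at the first YES. Let $R$ be the set of items that receive a YES.
3. If $|R|<k$, run Test$(i,v,-\eta,0,\rho)$ for $i=1,\dots,n$ until $k$ items receive a YES, and add them to $R$. Give up if fewer than $k$ do.
4. Return Select$(R,k)$.

Select$(R,k')$ is a version of Epsilon-Quick-Select. It draws a uniform pivot $w\in R$ and estimates each $d_{j,w}$, $j\in R\setminus\{w\}$, to within $\eta/2$ with error probability $\rho$. Items with estimates above $\eta/2$ form $R_{up}$, those below $-\eta/2$ form $R_{down}$, and the rest, including $w$, form $R_{mid}$. It then proceeds as follows.

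- If $|R_{up}|\ge k'$, it recurses on $R_{up}$.
- Otherwise it takes all of $R_{up}$ and as many items of $R_{mid}$ as needed. If these do not suffice, it selects the remainder recursively from $R_{down}$.

**Theorem 5 (Theoretical Performance of CF).** *For all finite $\lambda$ and $\gamma$, CF solves PAC $k$-selection with $O(n\epsilon^{-2}\mu^2\log(k/\delta))$ comparisons in expectation.*

## 4 PAC $k$-Selection with Large Factors

### 4.1 Lower Bound

Suppose the best $D$ items form a chain in which each dominates the next, while most other gaps are of order $\epsilon/\lambda$. Following the chain costs about $nD/\epsilon^2$. Finding one of its members through the small gaps costs about $n\lambda^2/(D\epsilon^2)$. These costs balance at $D=\lambda$, and the next theorem shows that no algorithm does better.

**Theorem 6 (Lower bound from a hidden chain).** *If $\lambda\le\sqrt n$, then $T=\Omega(n\lambda\epsilon^{-2})$ for every $\gamma\ge1$.*

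### 4.2 Upper Bound and the Algorithm

The second algorithm runs a depth-first search for items with no remaining dominator. Occasional calls of Climb let it skip long chains.

Each item $u$ has a random *list* of candidates for being better than $u$. Different lists use independent randomness. Set
$$r=\Big\lfloor\frac n{4(\lambda^2\vee k)}\Big\rfloor,\qquad M_{\max}=4000(\lambda+k),\qquad \ell=\Big\lceil\log_2\frac{kM_{\max}}\delta\Big\rceil,$$
and let $S=\lceil\log_2\ell\rceil$ and $\tau_s=\epsilon/2-\epsilon/(4s)$. The list of $u$ has two parts, in the following order.

- **Jump entries.** Toss a fair coin. On heads, run Climb$(u,r,\epsilon/(4\lambda),1/(100n^2))$ and list all the items it moved to, latest first.
- **Scan entries.** Make $S+\ell$ passes over the items $j\ne u$. Append $j$ whenever Test$(j,u,a,b,1/(200n^2\ell))$ returns YES. Pass $s\le S$ uses $(a,b)=(\tau_s,\tau_{s+1})$. The last $\ell$ passes use $(a,b)=(\epsilon/2,\epsilon)$.

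**Algorithm 2: Jump-and-Search (JS)**

Start with $U=\emptyset$ and an empty stack. Repeat the following until $|U|=k$, and then return $U$.

1. If the stack is empty, push the item outside $U$ with the smallest label.
2. Let $u$ be the top item. Read its list onward from where reading last stopped, until an entry $j\notin U$ appears. Scan tests are run only when reached, and those with $j\in U$ are skipped.
3. If such a $j$ appears, push it. If the list ends, pop $u$ and add it to $U$.

Give up if an item to be pushed is already on the stack, or if the number of pushes would exceed $M_{\max}$.

**Theorem 7 (Theoretical Performance of JS).** *If $\lambda\le\sqrt n/\log n$, then under A1 and A2 alone, JS solves PAC $k$-selection with $O(n\epsilon^{-2}(\lambda+k\log(k/\delta)))$ comparisons in expectation.*

**Remark.** i) The $\lambda$ term is paid once, although each of the $k$ pops can undo a jump. The proof identifies items that can never be popped and shows that a jump soon reaches a good one. ii) The rising thresholds $\tau_s$ keep the factor $\log(k/\delta)$ off the $\lambda$ term.

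## 5 Conclusion

This paper determined the sample complexity of PAC $k$-selection when SST and STI are relaxed by a common factor of at most $\sqrt n/\log n$. For separate factors and $\delta\le1/k$, it showed that the two relaxations have the same quadratic cost up to $\sqrt k$. After that point, only relaxing transitivity adds further cost. We have not determined the complexity for $\lambda>\sqrt n/\log n$, or the exact logarithmic factor when $\lambda$ and $\gamma$ have different orders and $\delta>1/k$.

# Supplementary Material

## A Proofs

Both lower bounds use a standard change of measure. Let $P$ and $P'$ be two experiments whose hidden variables have the same law and determine gaps $d$ and $d'$, respectively, all in $[-1/4,1/4]$. Run the same procedure in both, and suppose it stops almost surely in both. If $N_{i,j}$ counts the comparisons of $\{i,j\}$, then every event $E$ determined by the run and the hidden variables satisfies
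$$\mathrm{kl}(P(E),P'(E))\le6\,\mathbb E_P\sum_{\{i,j\}}N_{i,j}(d_{i,j}-d'_{i,j})^2.\tag{2}$$
Here $\mathrm{kl}$ is the binary relative entropy. For fixed hidden variables, this is Lemma 1 of Kaufmann et al. (2016) together with $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Averaging, by convexity of $\mathrm{kl}$, gives (2).

### A.1 Proof of Theorem 2

Fix a correct algorithm with worst-case expected cost $T_0<\infty$, and denote its output by $U$.

**Step 1** is to construct the instances. We may use instances with zero gaps. Indeed, adding a small $\xi>0$ to every $d_{i,j}$ with $i\succ j$ preserves A2, A3, and all dominations. Probabilities of finite runs are continuous in $\xi$, so the bounds $T_0$ and $\delta$ also hold at $\xi=0$.

Let $(g,m)$ be either $(\nu,\lceil k/100\rceil)$ or $(\mu,1)$. Draw distinct items $t_1,\dots,t_m$ uniformly. Independently, draw i.i.d. marks $X_{a,i}\sim\mathrm{Bernoulli}(1/k)$ for $a\in[m]$ and $i\in[n]$.

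For $h\in\{m-1,m\}$, the instance $J_h$ has *leaders* $t_1,\dots,t_h$, ranked above the other items, which are *followers*. For a leader $t_a$ and a follower $i$, set $d_{t_a,i}=2\epsilon$ if $X_{a,i}=1$, and $d_{t_a,i}=2\epsilon/g$ otherwise. Gaps within each group are zero.

These instances satisfy A2 and A3 with factor $g$, which suffices when $g=\nu$. When $(g,m)=(\mu,1)$, we choose the order of the followers. If $\mu=\lambda$, put the marked followers first, so that A3 holds with factor 1. Otherwise put them last, so that A2 holds with factor 1.

**Step 2** is to find an event that separates the two instances. Let $P$ and $P'$ describe the runs on $J_{m-1}$ and $J_m$. Let $E_a$ be the event that, with respect to $J_m$, $t_a$ is the only leader outside $U$ that dominates a member of $U$. Under $P'$, the events $E_1,\dots,E_m$ are disjoint and equally likely, and each implies failure. Hence $P'(E_m)\le\delta/m$.

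The event $E_m$ occurs if $U$ is closed in $J_{m-1}$, $t_m\notin U$, and $X_{m,i}=1$ for some follower $i\in U$. Under $P$, given $J_{m-1}$ and the run, $t_m$ is uniform among at least $0.99n$ followers and the marks $X_{m,\cdot}$ are fresh. A $k$-set contains at least $0.99k$ followers. Therefore
$$P(E_m)\ge0.99\cdot0.49\cdot(1-e^{-0.99})>0.3.$$

Let $F$ be the event that $X_{a,t_m}=0$ for all $a<m$. Its probability is at least $1-(m-1)/k\ge0.99$. Thus $P(E_m\mid F)\ge1/4$ and $P'(E_m\mid F)\le\delta/(0.99m)$.

**Step 3** is to apply (2) conditionally on $F$. On $F$, the instances differ only on pairs $\{t_m,i\}$, where the squared difference is at most $4\epsilon^2(g^{-2}+X_{m,i})$. Using $\mathrm{kl}(p,q)\ge p\log(p/(eq))$ and the independence noted above,
$$\frac14\log\frac m{11\delta}\le\frac{24\epsilon^2}{0.99}\,\mathbb E_P\sum_iN_{t_m,i}(g^{-2}+X_{m,i})\le\frac{24\epsilon^2}{0.99}\Big(\frac1{g^2}+\frac1k\Big)\frac{2T_0}{0.99n}.$$
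Since $\delta\le1/100$, this gives $T_0=\Omega(n\epsilon^{-2}(g^2\wedge k)\log(m/\delta))$. The two choices of $(g,m)$ give the two claims. ∎

### A.2 Proof of Lemma 3

If $d_{j,i}\ge b=\theta_1$, some check fails with probability at most $1/4+\rho\le1/2$. This proves (i). The last check gives (ii).

The first $s\le s_0$ checks cost $O(s^6h^{-2})$ in total. The last costs $O(h^{-2}\log\rho^{-1})$. This gives the worst-case bound in (iii).

For $1\le s\le s_0$, answering NO at check $s+1$ requires passing check $s$ and failing check $s+1$. If $d_{j,i}\le\theta_{s+1}$, the first event has probability at most $2^{-s-2}$. Otherwise the second has probability at most $2^{-s-3}$, or $\rho$ if $s=s_0$. Hence
$$\mathbb E[\mathrm{cost}\cdot\mathbf 1_{\rm NO}]=O(h^{-2})\Big(1+\sum_{s\ge1}s^62^{-s}+(2^{-s_0}+\rho)\log\rho^{-1}\Big)=O(h^{-2}).\qquad∎$$

### A.3 Proof of Lemma 4

In the ideal run, every move is to a better item. Given $v_t$, let $q_i\le1$ be the acceptance probability of the item $i$ places above it. The probability of a move is $f_t=\sum_iq_i/n$. Since $(\sum_iq_i)^2\le2\sum_i iq_i$, the expected gain in rank is at least $nf_t^2/2$. The total gain is less than $n$, so
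$$\sum_{t<N}\mathbb Ef_t^2\le2.$$
By the Cauchy–Schwarz inequality, the expected number of moves is at most $\sqrt{2N}$. Lemma 3(iii) then gives (i). Lemma 3(i) gives $|W(v_t)|\le2nf_t$, which proves (ii).

For (iii), let $b_t=|B_\epsilon(v_t)|$. By (1), each member of $B_\epsilon(v_t)$ becomes $v_{t+1}$ with probability at least $1/(2n)$. Moving to the $i$-th worst member removes at least $i$ members from the set, and no move adds any. Thus
$$\mathbb E[b_{t+1}\mid v_t]\le b_t-\frac{b_t^2}{4n}.$$
By Jensen's inequality, $\beta_t=\mathbb Eb_t$ satisfies the same recursion. Hence $1/\beta_{t+1}\ge1/\beta_t+1/(4n)$ as long as $\beta_{t+1}>0$, and (iii) follows. ∎

### A.4 Proof of Theorem 5

It suffices to show that an attempt returns a wrong set with probability at most $\delta$, gives up with probability at most $1/2$, and has the claimed expected ideal cost. Attempt number $a$ is then reached with probability at most $2^{1-a}$, and its budget grows only linearly in $a$. The error probabilities $\delta2^{-a}$ sum to $\delta$.

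In the ideal run, we also replace every inaccurate estimate in Select by the true gap. There are at most $4n^2\ell$ tests and estimates, so the real and ideal runs diverge with probability at most $\delta/2$. We now consider the ideal run.

**Proof of the correctness.** If $j$ dominates $i$, then for every item $w$,
$$d_{j,w}>2\eta\quad\text{or}\quad d_{w,i}>\eta.\tag{3}$$
Indeed, if $i\succeq w$, A2 gives $d_{j,w}>3\eta$. If $w\succeq j$, it gives $d_{w,i}>3\eta$. Otherwise $j\succ w\succ i$, and A3 gives $d_{j,w}+d_{w,i}>3\eta$.

In Select, (3) says that $j\in R_{up}$ or $i\in R_{down}$. By induction, the output of Select is closed within $R$. It remains to show that $R$ is closed in $[n]$, which is trivial if $N=0$.

Let $N\ge1$, so that $N\ge n/(320k)$. Lemma 4(iii) gives $\mathbb E|B_\epsilon(v)|\le1280k$. Let $H=\{j:d_{j,v}\ge2\eta\}$, which contains $B_\epsilon(v)$ by (1). Given $v$, Line 2 misses each member of $H$ with probability at most $2^{-\ell}$. So, except with probability $1281k\cdot2^{-\ell}\le\delta/2$, it finds all of $B_\epsilon(v)$ and the best $k\wedge|H|$ members of $H$. Assume that this happens.

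Every item found in Line 2 is better than $v$, so its dominators lie in $B_\epsilon(v)\subseteq R$. If Line 3 is executed, then fewer than $k$ items were found, so $H\subseteq R$. Every item $i$ added in Line 3 has $d_{v,i}<\eta$, so its dominators lie in $H$ by (3). Thus $R$ is closed.

**Proof of the sample complexity.** Suppose $N\ge1$. Lemma 4(ii), applied to $2N$ steps, and the uniform choice of $t$ give $\mathbb E|W(v)|^2\le8n^2/N$. Line 2 finds only members of $W(v)$. Hence $\mathbb E|R|=O(\sqrt{nk})$, which also holds when $N=0$.

Each recursion of Select keeps at most $3/4$ of its items in expectation, so Select makes $O(\sqrt{nk})$ estimates in expectation. Lines 2 and 3 produce $O(\sqrt{nk})$ YES answers in expectation. By Lemmas 3 and 4(i), the expected cost is
$$O\big(\eta^{-2}(n\ell+\sqrt{nk}\log(n/\delta))\big)=O\big(n\epsilon^{-2}\mu^2\log(k/\delta)\big),$$
where we used $\sqrt{nk}\log(n/k)\le n$.

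Finally, $v$ is one of at most $2N$ uniformly drawn items. It is therefore among the best $4k$ items with probability at most $1/20$. Otherwise, at least $4k$ items would each pass Line 3 independently with probability at least $1/2$. By Chebyshev's inequality for $\mathrm{Binomial}(4k,1/2)$, fewer than $k$ pass with probability at most $k/(k+1)^2\le1/4$. Adding $1/20$ for the budget and $\delta/2$ for divergence, the attempt gives up with probability less than $1/2$. ∎

### A.5 Proof of Theorem 6

Theorem 2 covers the cases where $k\ge\lambda$ or $\lambda$ is bounded by a constant. So assume that $k<\lambda$ and that $\lambda$ is sufficiently large. Let $D=\lfloor\lambda\rfloor$ and $m=\lfloor n/2\rfloor$.

**Step 1** is to construct the instances. Fix items $z_1,\dots,z_m$ and call the others *leaves*. Give each leaf $a$ an independent uniform index $\pi(a)\in[m]$. Independently, draw distinct leaves $y_1,\dots,y_D$ uniformly. For $s\in[D]$, the instance $I_s$ has the order
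$$y_s,\ \dots,\ y_1,\ z_1,\ A_1,\ z_2,\ A_2,\ \dots,\ z_m,\ A_m.$$
Here $A_i$ lists, by label, the leaves $a\notin\{y_1,\dots,y_s\}$ with $\pi(a)=i$.

The gap is $2\epsilon$ between consecutive members of $y_s,\dots,y_1,z_1,\dots,z_m$, and from $z_i$ to each member of $A_i$. Every other gap from a better item to a worse one is $2\epsilon/\lambda$.

A2 holds because all these gaps lie in $[2\epsilon/\lambda,2\epsilon]$. The items that a given item beats with gap $2\epsilon$ form an interval directly below it. Hence $d_{i,l}\le d_{i,j}$ whenever $i\succ j\succ l$, and A3 holds with factor 1.

In $I_D$, every item except $y_D$ has a dominator. Every nonempty closed set therefore contains $y_D$.

**Step 2** is to find a member of the chain that is rarely examined. Let $c>0$ be a small constant and $L=c^3n\lambda/\epsilon^2$. Suppose a correct algorithm has expected cost at most $L/20$. Stop it with output $U=\emptyset$ if it requests more than $L$ comparisons. Writing $P_s$ for the experiment on $I_s$, we have $P_D(y_D\in U)\ge0.94$.

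Call an item *heavy* if it takes part in more than $c^2n/\epsilon^2$ comparisons. At most $2c\lambda$ items are heavy. So we can fix $s\in[D-1]$ with $P_D(y_s\text{ is heavy})\le3c$. Let $H=\{y_{s+1},\dots,y_D\}$.

Interrupt the run just before any of the following counters would exceed its limit.

| Counter | Comparisons counted | Limit |
|---|---|---|
| 1 | those involving $y_s$ | $c^2n/\epsilon^2$ |
| 2 | those involving a member of $H$ | $c\lambda^2/\epsilon^2$ |
| 3 | those of the pairs $\{y_u,y_{u+1}\}$, $s\le u<D$ | $c/\epsilon^2$ |

Let $G$ be the event that counter 1 triggers the interruption, or that the run finishes with $y_D\notin U$. Then $P_D(G)\le3c+0.06$.

**Step 3** is to show that $G$ is likely under $P_s$. Consider the run on $I_s$ with only counter 1 enforced. Given this run, $\pi$, and $y_1,\dots,y_s$, the tuple $(y_{s+1},\dots,y_D)$ is uniform among at least $n/3$ remaining leaves.

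Counter 2 therefore has mean at most $6LD/n\le6c^3\lambda^2/\epsilon^2$. Counter 3 has mean at most $3c^2/\epsilon^2+O(LD/n^2)$, which is $O(c^2/\epsilon^2)$ because $\lambda^2\le n$. The output contains $y_D$ with probability at most $3k/n\le3/\lambda$. By Markov's inequality,
$$P_s(G)\ge1-O(c)-3/\lambda.$$

**Step 4** is to compare the two interrupted runs. The instances $I_s$ and $I_D$ agree on all pairs outside $H$. Let $Q$ be the experiment that keeps these gaps and sets every gap involving $H$ to zero. By (2) and the limits on counters 2 and 3,
$$\mathrm{kl}(Q(G),P_D(G))\le24c+24c.$$

In $I_s$, the only gaps of size $2\epsilon$ involving $H$ are on the pairs $\{z_{\pi(a)},a\}$ with $a\in H$. Under $Q$, given $y_1,\dots,y_D$, the run is independent of these indices $\pi(a)$. Each comparison involving $H$ thus uses such a pair with probability at most $1/m$. By (2),
$$\mathrm{kl}(Q(G),P_s(G))\le24c(1+\lambda^2/m)=O(c).$$

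Pinsker's inequality now gives $|P_s(G)-P_D(G)|=O(\sqrt c)$. For small $c$ and large $\lambda$, this contradicts Steps 2 and 3. ∎

### A.6 Proof of Theorem 7

As in Section A.4, it suffices to analyze one attempt. Imagine that all lists are drawn in full in advance, including the outcomes of tests that the algorithm skips. Each item is pushed at most once, and its list has no effect on the run before that time.

**Proof of the correctness.** This part concerns the real run. For each item $u$, designate $k$ of its dominators, or all of them if there are fewer than $k$. By Lemma 3(i), its list omits a designated item with probability at most $k2^{-\ell}\le\delta/M_{\max}$. At most $M_{\max}$ items are pushed, and each list is fresh when its item is pushed. So with probability at least $1-\delta$, no pushed item has such an omission.

Just before $u$ is popped, every entry of its list is in $U$, and $|U|<k$. Hence $u$ has fewer than $k$ dominators, all of which are in $U$. Thus $U$ remains closed throughout.

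**Proof of the sample complexity.** Consider the ideal run with no limit on pushes or cost. Every entry of a list is better than its owner. Items therefore improve toward the top of the stack, and no item to be pushed is already on it. Let $M\le n$ be the number of pushes. We first show that
$$\mathbb EM\le152(\lambda+k).\tag{4}$$
If $r=0$, then either $n<4k$, or $n<4\lambda^2$, which forces $n<e^2$. In both cases (4) is immediate. So assume $r\ge1$, which gives $r\ge n/(8(\lambda^2\vee k))$.

**Step 1** is to identify items that cannot be popped. Draw an edge from each item to every entry of its list. Call an item *deep* if at least $k$ other items are reachable from it, and *shallow* otherwise.

Every item reachable from a member of $U$ is in $U$, so no deep item is ever popped. The stack is a directed path, so only its top $k$ items can be shallow. Together with the $k$ popped items, this shows that at most $2k$ shallow items are ever pushed.

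Let $Y(u)$ be the set of deep members of $B_{\epsilon/4}(u)$. It shrinks as $u$ improves, and it depends only on the lists of items strictly better than $u$. Let $u^*$ be the best item with $|Y(u^*)|\ge\lambda$. Call items better than $u^*$ *high*, and the rest *low*. If there is no such $u^*$, call all items high. The best item is always high, and the worst high item $w$ has $|Y(w)|<\lambda$.

**Step 2** is to bound the number $M_0$ of low items pushed. Reveal lists from the best item downward, and stop on reaching $u^*$, before revealing its list. Condition on what has been revealed. This fixes $u^*$ and determines which high items are deep. The lists of low items remain independent, with their original laws.

When a low item $u$ is pushed, let $y$ be the first high item reached by its climb, if there is one. Call the push *useful* if $y$ exists and is outside the current $U$. Call it *decisive* if $y$ exists and is deep.

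Jump entries are listed best first. So after a useful push, no low item is pushed until $y$ has entered $U$. There are thus at most $k$ useful pushes, and at most one decisive push.

Given the history when $u$ is pushed, one of two cases holds.

*Case 1: on heads, the climb stays low throughout with probability at least $1/2$.* While the climb is at a low item $v$, every $j\in Y(u^*)$ has $d_{j,v}>\epsilon/(4\lambda)$ by (1). Each such step therefore moves into $Y(u^*)$ with probability at least $\lambda/(2n)$. All members of $Y(u^*)$ are high and deep. Summing over the $r$ steps and including the coin, the push is decisive with probability at least $r\lambda/(8n)$.

*Case 2: on heads, the climb reaches a high item with probability above $1/2$.* It draws some member of $U$ with probability at most $rk/n\le1/4$. Including the coin, the push is useful with probability at least $1/8$.

Summing these conditional probabilities over the pushes in each case gives
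$$\mathbb EM_0\le\frac{8n}{r\lambda}+8k\le64\lambda+72k.$$

**Step 3** is to count all pushes. Let $K$ be the number of pushed items whose coin shows heads. Each coin is fresh when its item is pushed, so $\mathbb EK=\mathbb EM/2$. Every push is of one of five types.

- *Onto an empty stack.* There are at most $k$.
- *A jump entry.* There are at most $K+k$, since each further push from the same list follows a pop.
- *A shallow scan entry.* There are at most $2k$, by Step 1.
- *A deep scan entry of a high item.* Scan entries have gap above $\epsilon/4$ over their owner, so these items lie in $Y(w)$. There are fewer than $\lambda$.
- *A deep scan entry of a low item.* There are at most $M_0$, since a deep item is never popped.

Thus $M\le K+4k+\lambda+M_0$. Taking expectations proves (4).

**Step 4** is to bound the number of comparisons. By Lemma 4(i), each climb has expected cost
$$O\big(\lambda^2\epsilon^{-2}(r+\sqrt r\log n)\big)=O\big(\epsilon^{-2}(n+\lambda\sqrt n\log n)\big)=O(n\epsilon^{-2}).$$

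Each executed scan test that answers YES causes a push. It costs $O(S^4\epsilon^{-2}\log(n\ell))=O((n+\ell)\epsilon^{-2})$. As $M\le n$, these tests cost $O(n\epsilon^{-2}(M+\ell))$ in total.

For the NO answers, give each executed scan test the *weight* $(b-a)^{-2}$. By Lemma 3(iii), it suffices to bound the expected total weight. Pass $s\le S$ has weight $O(ns^4\epsilon^{-2})$, and a full scan has weight $O(n\ell\epsilon^{-2})$.

A scan that finds no YES ends with its owner being popped. A scan that continues beyond its first YES does so after the item it pushed has been popped. There are at most $2k$ scans of these two kinds, with total weight $O(nk\ell\epsilon^{-2})$.

Every other scan stops at its first YES. Condition on the history at the start of a scan of $u$, and note that $U$ does not change until its first YES. For $s\le S$, that YES can come after pass $s$ only if some $j\notin U$ has $d_{j,u}>\tau_{s+1}$. A fixed such $j$ must then receive NO in each of the passes $1,\dots,s$, which has probability at most $2^{-s}$. So the expected weight up to the first YES, counted as zero if there is none, is
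$$O(n\epsilon^{-2})\Big(\sum_{s=1}^Ss^42^{1-s}+\ell\,2^{-S}\Big)=O(n\epsilon^{-2}).$$

Altogether, the expected ideal cost is $O(n\epsilon^{-2}(\mathbb EM+k\ell))$. Since $k\log(M_{\max}/k)\le M_{\max}$, we have $k\ell=O(\lambda+k\log(k/\delta))$. With (4), this is the claimed bound.

Finally, an attempt runs at most $n^2$ climb tests and $2n^2\ell$ scan tests. The real and ideal runs therefore diverge with probability at most $1/50$. By Markov's inequality, the ideal run exceeds each of the two limits, on pushes and on cost, with probability at most $1/20$. Hence an attempt gives up with probability less than $1/2$. ∎
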